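# CAPPED EMPIRICAL LIKELIHOOD: ONE PRIVATE RELEASE WITH UNIVERSALLY OPTIMAL ERROR EXPONENTS FOR MEANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that, at high confidence, one differentially private (DP) release can replace every private procedure for a mean vector. The data are $n$ i.i.d. records in $\{-R,\dots,R\}^k$, and the budget $\epsilon$ is at most a constant. We construct an $\epsilon$-DP synthetic sample with the following property. If an arbitrary $\epsilon$-DP algorithm errs with probability at most $e^{-L}$ under every distribution with a given mean, then on the synthetic sample it errs with probability at most $e^{-(1-o(1))L}$ under those distributions. For fixed $k$, this holds when $L\gg\log n\,\log(nR)$, however small $\epsilon$ is. Any number of analyses can therefore share the budget $\epsilon$, and each keeps the worst-case error exponent it had with the whole budget. The construction uses an empirical likelihood whose terms are capped at $\epsilon$ above their minimum. We also prove a private, finite-sample counterpart of the Hoeffding–Kitamura optimality theorem for this likelihood. The results are information-theoretic, and we give no efficient implementation.

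## 1 INTRODUCTION

A curator who publishes a private summary rarely knows which intervals, tests and estimates will be computed from it. Anonymous (2026) publishes Laplace-perturbed block means and proves that empirical likelihood (EL; Owen, 1988), applied to them, has a $\chi^2_1$ limit. That result calibrates inference from one particular summary. It leaves open which summary should be published, and how much an analyst loses compared with spending the entire budget on a single question.

For one count there is a best summary, since the geometric mechanism is simultaneously optimal for a broad class of users (Ghosh et al., 2012). Brenner & Nissim (2014) proved that this exact universal optimality fails for sums and histograms.

We show that universal optimality holds for means at the level of error exponents. Let $\mathcal P_\theta$ be the set of distributions with mean $\theta$. We construct one $\epsilon$-DP synthetic sample $\tilde X$ such that

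$$\sup_{P\in\mathcal P_\theta}\mathbb P_P\{M(\tilde X)\in A\}\le e^{\Delta}\Big(\sup_{P\in\mathcal P_\theta}\mathbb P_P\{M(X)\in A\}\Big)^{1-\gamma}\tag{1}$$

for **every** $\epsilon$-DP algorithm $M$, event $A$ and mean $\theta$. Here $\gamma>0$ can be chosen arbitrarily small. For fixed $\gamma$ and dimension, $\Delta$ is polylogarithmic in the sample size and the range. A record may contain several features, such as $(u,u^2)$, so the result covers variances, linear regression coefficients and means under moment bounds.

Three restrictions apply throughout. The records have finite precision, and $\epsilon$ is bounded above by a constant. The bounds hold for every sample size, but they are sharp only when $\log(1/\alpha)$ is large compared with $\Delta$, where $\alpha$ is the error probability. We make no optimality claim at a fixed level such as 95%.

The paper makes four contributions.

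- We prove (1), and show that its dependence on the precision cannot be removed (Theorem 2.4 and Proposition 2.5).
- We determine the optimal trade-off between the two error exponents for private tests of an arbitrary set of means. One family of EL regions attains it at every alternative distribution (Theorem 2.6).
- We develop two tools: a short summary that determines the capped likelihood up to a factor $1\pm\eta$, and a private selection rule that loses no factor of two in the exponent (Propositions 2.2 and 2.3).
- We find the shortest private interval for a clipped scalar mean in a high-confidence, small-$\epsilon$ regime (Corollary 3.1).

**Related literature.** Without privacy, Hoeffding (1965) proved the large-deviation optimality of the multinomial likelihood ratio. Kitamura (2001) and Kitamura et al. (2012) extended it to EL under regularity conditions. Van Parys et al. (2021) proved a related optimality theorem for data-driven decisions.

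Under DP, Awan & Slavković (2018) found uniformly most powerful binomial tests. Canonne et al. (2019) showed that a clamped likelihood ratio tests simple hypotheses with optimal sample complexity up to constants, and McMillan et al. (2022) used this for instance-optimal estimation. Dolera & Favaro (2021) studied large deviations of tests based on perturbed frequency tables. Saha & Ramdas (2026) studied optimal e-variables under boundedness constraints.

The closest work is Jacobsen et al. (2026). For two known distributions, they show that the optimal growth rate of a private e-value is the divergence in (4) below, and they name composite hypotheses as a next step. That divergence, and the coupling through an intermediate distribution in Lemma A.1, come from their work and that of Canonne et al. Their mechanism is built for one pair of distributions. Ours is fixed before the hypotheses, the loss and the confidence level are chosen.

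Our construction also borrows release through a net of datasets (Blum et al., 2013), the exponential and inverse sensitivity mechanisms (McSherry & Talwar, 2007; Asi & Duchi, 2020), maximum-volume spanners (Awerbuch & Kleinberg, 2008), and peeling (Agarwal et al., 2008).

## 2 Algorithms and Theoretical Results

Let $n\ge2$ and $R\ge1$. The records $X=(X_1,\dots,X_n)$ are i.i.d. on a public set $\mathcal X\subseteq\{-R,\dots,R\}^k$. Write $H=\operatorname{conv}\mathcal X$. For $\theta\in H$, let $\mathcal P_\theta$ be the set of distributions on $\mathcal X$ with mean $\theta$.

Two datasets are neighbors if their Hamming distance $d_H$ is one. An algorithm $M$ is $(\epsilon,\delta)$-DP if $\mathbb P\{M(x)\in A\}\le e^\epsilon\,\mathbb P\{M(x')\in A\}+\delta$ for all neighbors and events. It is $\epsilon$-DP if $\delta=0$ (Dwork et al., 2006).

We assume $0<\epsilon\le\bar\epsilon$. The letter $C$ denotes constants that depend only on $\bar\epsilon$. For a function $f$ on $\mathcal X$, write $f[x]=\sum_i f(x_i)$. For $\gamma\in(0,1/2]$ and a sufficiently large $C$, set

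$$\Delta=\min\Big\{\Big(\frac{Ck}{\gamma}\Big)^{Ck},\ \Big(\frac{Ck}{\gamma\epsilon}\Big)^{C}\Big\}\,\log(2n)\,\log(2nR).\tag{2}$$

The first expression in the minimum is free of $\epsilon$. The second is polynomial in the dimension.

### 2.1 Capped EL for the Private Mean

Let $\mathcal Q_\theta$ consist of the functions $q(y)=1+\lambda^\top(y-\theta)$ with $q_{\min}:=\min_{\mathcal X}q>0$. For a distribution $Q$ on $\mathcal X$ and a dataset $x$ with empirical distribution $P_x$, define

$$f_q=\log\min\{q,\ e^\epsilon q_{\min}\},\qquad K(Q;\theta)=\sup_{q\in\mathcal Q_\theta}\mathbb E_Qf_q,\qquad \ell(x;\theta)=nK(P_x;\theta).\tag{3}$$

We call $\ell$ the *capped EL statistic*. Without the cap, it is Owen's dual formula with positivity imposed on all of $\mathcal X$, as in Honda & Takemura (2010). With the cap, it has sensitivity at most $\epsilon$. A point $y$ is *capped* if $q(y)>e^\epsilon q_{\min}$.

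Let $\mathcal F=\{f:\max_{\mathcal X} f-\min_{\mathcal X} f\le\epsilon\}$ and $G(f;Q,P)=\mathbb E_Qf-\mathbb E_Pe^f+1$. Define

$$D(Q\|P)=\max_{f\in\mathcal F}G(f;Q,P)=\min_{P'}\{\mathrm{KL}(P'\|P)+\epsilon\,\mathrm{TV}(Q,P')\}.\tag{4}$$

Section A verifies the second equality.

**Proposition 2.1 (Duality).** *The supremum in (3) is attained, and $K(Q;\theta)=\min_{P\in\mathcal P_\theta}D(Q\|P)$. There is a minimizer $P$ such that $f_q$ attains $D(Q\|P)$ for every maximizer $q$. For each such $q$, the capped points have $Q$-mass at most $K(Q;\theta)/\epsilon$.*

In particular, $K$ is convex in $Q$ and in $\theta$.

### 2.2 A Universal Private Release

Under pure DP, we can afford to select only among a limited number of summaries. The next result shows that a short summary determines the entire function $\ell(x;\cdot)$.

**Proposition 2.2 (Summaries).** *For each $\eta\in(0,1/2]$, there is a partition of $\mathcal X^n$ into $N$ classes with the following properties. First, $\log N$ is bounded by an expression of the form (2), with $\eta$ in place of $\gamma$. Second, write $x'\sim x$ for datasets in the same class. For every $x$ and $\theta\in H$, there is $q'\in\mathcal Q_\theta$ such that*

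$$f_{q'}[x']\ge(1-\eta)\,\ell(x;\theta)\qquad\text{for all }x'\sim x.$$

*In particular, $\ell(x';\theta)\ge(1-\eta)\ell(x;\theta)$ whenever $x'\sim x$.*

The summary consists of block counts, block moments and a few representative points. The blocks are formed according to the depth of each record in the data cloud.

The exponential mechanism would select a class at Hamming distance $j$ with weight $e^{-\epsilon j/2}$, wasting half the exponent. The following rule avoids this.

**Proposition 2.3 (Selection).** *Let $|\mathcal Z|=N$. Suppose that $S(x,z)\ge0$ has sensitivity at most $\epsilon$ for each $z\in\mathcal Z$, and that $\min_zS(x,z)=0$ for every $x$. There is a unique $c(x)\in(0,1]$ for which*

$$\pi(z\mid x)=\min\{c(x)e^{-S(x,z)/3},\ 16N^2e^{-S(x,z)}\}\tag{5}$$

*sums to one. Sampling from $\pi(\cdot\mid x)$ is $\epsilon$-DP.*

**Algorithm 1 (Universal release).**

*Input:* $x$, $\mathcal X$, $\epsilon$, $\gamma$. *Output:* two datasets $Z,\tilde X\in\mathcal X^n$.

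1. Take the partition of Proposition 2.2, with $\eta$ the constant multiple of $\gamma$ given in Section D. Let $\mathcal Z$ contain one public representative of each class.
2. Set $S(x,z)=\epsilon\min_{x'\sim z}d_H(x,x')$ and draw $Z$ from (5).
3. For each $\theta\in H$, let $f_{Z,\theta}=f_q$, where $q$ attains $\ell(Z;\theta)$.
4. Draw $n$ records from $Z$ with replacement. Repeat until the resample $\tilde X$ satisfies

$$f_{Z,\theta}[\tilde X]\le(1+\gamma/2)\,\ell(Z;\theta)+\Delta/2\qquad\text{for all }\theta\in H.\tag{6}$$

Resampling is needed because an algorithm that works on random data may fail on a particular representative $Z$. Condition (6) stops the resampling from adding a second layer of large deviations.

#### 2.2.1 Theoretical Analysis

**Theorem 2.4 (Universal optimality).** *Let $0<\epsilon\le\bar\epsilon$ and $\gamma\in(0,1/2]$, with $\Delta$ as in (2). The release $(Z,\tilde X)$ of Algorithm 1 is $\epsilon$-DP. For every $\epsilon$-DP algorithm $M$ on $\mathcal X^n$, every event $A$ in its output space and every $\theta\in H$,*

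$$\sup_{P\in\mathcal P_\theta}\mathbb P_P\{M(\tilde X)\in A\}\le e^\Delta p^{1-\gamma},\qquad\text{where }p=\sup_{P\in\mathcal P_\theta}\mathbb P_P\{M(X)\in A\}.$$

*If $M$ is only $(\epsilon,\delta)$-DP, the bound holds with $p+\delta/(e^\epsilon-1)$ in place of $p$.*

The event $A$ may depend on $\theta$. It can say that an interval misses $\theta$, that an estimate is far from it, or that a test decides wrongly. With records $(u,u^2)$, it can also say that an error exceeds a given multiple of the unknown standard deviation. The range of $u$ enters the loss only through $\log R$.

For fixed $k$ and $L/(\log n\log(nR))\to\infty$, let $\gamma\to0$ slowly enough that $\Delta=o(L)$. An error bound $e^{-L}$ then becomes $e^{-(1-o(1))L}$. For fixed $\epsilon$, polynomial $R$ and $L$ of order $n$, the same holds with $k$ as large as a small power of $n$. All algorithms run on $\tilde X$ are post-processing, so the total budget stays $\epsilon$.

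**Proposition 2.5 (Precision is necessary).** *Let $\mathcal X=\{(a,a^2):a=1,\dots,r\}$ with $r=\lceil2ne^{n\epsilon}\rceil$. If an $\epsilon$-DP synthetic sample in $\mathcal X^n$ satisfies (1) for all $M$, $A$ and $\theta$, then $\Delta\ge(1-\gamma)n\epsilon-\log4$.*

Here $R=r^2$, so for fixed $\epsilon$ the lower bound has order $\log R$.

### 2.3 Optimal Confidence Regions and Tests

Theorem 2.4 concerns the worst case over $\mathcal P_\theta$. Confidence regions and tests admit a comparison at each individual distribution. For $t\ge0$, define the convex region

$$I_t=\{\theta\in H:\ell(Z;\theta)\le t\},$$

and write $t^+=(1+\gamma)t+\Delta$. A test of $\Theta_0\subseteq H$ has level $\alpha$ if it rejects with probability at most $\alpha$ under every distribution with mean in $\Theta_0$.

**Theorem 2.6.** *In the setting of Theorem 2.4, the following hold for every $t\ge0$ and every distribution $Q$ on $\mathcal X$.*

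*(a) Coverage. If $P\in\mathcal P_\theta$, then $\mathbb P_P\{\theta\notin I_t\}\le e^{\Delta-(1-\gamma)t}$.*

*(b) Size. With probability at least $1-1/n$ under $Q$,*
$$I_t\subseteq\{\theta:nK(Q;\theta)\le t^+\}.$$
*Conversely, if $nK(Q;\theta)\le t$, then every $\epsilon$-DP test of $\{\theta\}$ with level $e^{-t^+}$ rejects with probability at most $1/n$ under $Q$.*

*(c) Error exponents. For any nonempty $\Theta_0\subseteq H$, let*
$$\Gamma(t)=\inf\{nD(Q'\|Q):\ nK(Q';\theta)\le t\text{ for some }\theta\in\Theta_0\}.$$
*Then $\mathbb P_Q\{I_t\cap\Theta_0\ne\varnothing\}\le e^{\Delta-\Gamma(t^+)}$. Conversely, every $\epsilon$-DP test of $\Theta_0$ with level $e^{-t^+}$ has type II error at least $e^{-(1+\gamma)\Gamma(t)-\Delta}$ at $Q$.*

Consider the test that rejects when $I_t$ misses $\Theta_0$. Suppose another private test has level $e^{-(t^+)^+}$ and type II error $\beta$ at $Q$. By part (c), the capped EL test has type II error at most $e^{2\Delta}\beta^{1-\gamma}$. The competitor may be designed with knowledge of both $\Theta_0$ and $Q$, while $I_t$ uses neither.

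## 3 Comparison for the Scalar Mean

Let $\mathcal X=\{0,\dots,R\}$. Clipping a distribution with mass beyond both bounds creates atoms at both endpoints. In that case the optimal interval has a closed form.

**Corollary 3.1.** *Let $n\to\infty$ with $\epsilon\to0$, $L=o(n\epsilon)$ and $L/(\log n\log(nR))\to\infty$. Let $Q=Q_n$ have mean $\mu$, variance $\sigma^2$, and mass at least a fixed $p_0>0$ at each of $0$ and $R$. Put*

$$r_*=\begin{cases}\sigma\sqrt{2L/n},&\text{if }\epsilon\ge(R/\sigma)\sqrt{2L/n},\\[4pt] \dfrac{RL}{n\epsilon}+\dfrac{\epsilon\sigma^2}{2R},&\text{otherwise.}\end{cases}$$

*Choose $\gamma\to0$ with $\Delta=o(L)$, and set $t=(L+\Delta)/(1-\gamma)$. Then $I_t$ has coverage at least $1-e^{-L}$ for every distribution on $\mathcal X$. For each fixed $\xi\in(0,1)$, with probability tending to one under $Q$:*

- *$I_t$ lies within $\mu\pm(1+\xi)r_*$;*
- *any given $\epsilon$-DP interval with the same coverage guarantee contains $\mu\pm(1-\xi)r_*$.*

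In this regime, privacy has no first-order cost once $\epsilon\ge(R/\sigma)\sqrt{2L/n}$.

For comparison, the average of the $B$ noisy block means of Anonymous (2026) has variance $\sigma^2/n+2BR^2/(n\epsilon)^2$. Take the recommended $B\approx n/\log n$, with $\epsilon=n^{-1/4}$ and $L=n^{1/4}$. The standard deviation of that average exceeds $\sigma/\sqrt n$ by a factor of order $n^{1/4}/\sqrt{\log n}$, whereas $I_t$ attains the nonprivate Gaussian radius. The block method was designed for fixed confidence levels and is far cheaper to compute.

## 4 Conclusion

For finite-precision records and high confidence levels, one private synthetic sample preserves the worst-case error exponents of all private procedures for a mean vector. The capped EL identifies the optimal testing exponents and attains them at every alternative. It remains open whether such a release can be computed in polynomial time, and how small the overhead $\Delta$ can be.

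## A Proof of Proposition 2.1

Call $\varphi:\mathcal X^n\to[0,\infty)$ *$\epsilon$-smooth* if $\varphi(x)\le e^\epsilon\varphi(x')$ for all neighbors. The probability of any output event of an $\epsilon$-DP algorithm is $\epsilon$-smooth.

Adding a constant to $f\in\mathcal F$ so that $\mathbb E_Pe^f=1$ can only increase $G$, and it forces $|f|\le\epsilon$. Hence the maximum in (4) is attained in the compact convex set $\mathcal F_0=\{f\in\mathcal F:|f|\le\epsilon\}$. Put $C_1=e^{\bar\epsilon}(2+\bar\epsilon)/2$.

**Lemma A.1.** *Let $f$ maximize $G(\cdot\,;Q,P)$ over $\mathcal F$, with value $D$, and let $P'=e^fP$.*

*(a) $P'$ is a probability distribution, $|f|\le\epsilon$, and $D=\mathbb E_Qf=\mathrm{KL}(P'\|P)+\epsilon\,\mathrm{TV}(Q,P')$.*

*(b) Every $\epsilon$-smooth $\varphi$ satisfies $\mathbb E_Q\{\varphi(X)e^{-f[X]}\}\le\mathbb E_P\varphi(X)$.*

*(c) $\mathbb E_Qf^2\le(2+\epsilon)D$, and $\mathbb E_Qe^{sf}\le e^{(s+C_1s^2)D}$ for $|s|\le1$.*

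*Proof.* (a) The first-order condition is $\sum_y(g-f)(y)(Q-P')(y)\le0$ for all $g\in\mathcal F$. Taking $g=f\pm1$ shows that $P'$ has mass one, so $|f|\le\epsilon$ and $D=\mathbb E_Qf$. Maximizing over $g$ gives $\mathbb E_Qf-\mathbb E_{P'}f=\epsilon\,\mathrm{TV}(Q,P')$. Also, $\mathbb E_{P'}f=\mathrm{KL}(P'\|P)$.

(b) Let $(X_i,Y_i)$ be independent maximal couplings of $Q$ and $P'$. We have $f(X_i)-f(Y_i)\le\epsilon\,\mathbb I(X_i\ne Y_i)$. By (a), the two sides have equal expectations, so they are equal almost surely. Thus $f[X]-f[Y]=\epsilon\,d_H(X,Y)$, and smoothness gives

$$\varphi(X)e^{-f[X]}\le\varphi(Y)e^{-f[Y]}.$$

The right side has expectation $\mathbb E_P\varphi$.

(c) Part (b), with one observation and $\varphi=1$, gives $\mathbb E_Qe^{-f}\le1$. For $y\le\epsilon$, we have $y^2\le(2+\epsilon)(e^{-y}-1+y)$. This follows from $e^{-y}\ge(2-y)/(2+y)$ when $y\ge0$, and from Taylor's formula when $y<0$. Taking expectations proves the first claim. The second follows from $e^y\le1+y+e^\epsilon y^2/2$ for $|y|\le\epsilon$. □

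For arbitrary $P'$ and $f\in\mathcal F$, the variational formula for KL gives $G(f;Q,P)\le\mathrm{KL}(P'\|P)+\epsilon\,\mathrm{TV}(Q,P')$. Together with (a), this verifies (4).

We record two consequences. For $\eta\in(0,1]$ and $v>0$, part (c) and Markov's inequality give

$$\mathbb P_Q\{f[X]>(1+C_1\eta)nD+v/\eta\}\le e^{-v}.\tag{7}$$

Combining (7) with (b), every $\epsilon$-smooth $\varphi\le1$ satisfies

$$\mathbb E_Q\varphi\le e^{-v}+\exp\{(1+C_1\eta)nD(Q\|P)+v/\eta\}\,\mathbb E_P\varphi.\tag{8}$$

We now prove the proposition. The function $G$ is continuous, concave in $f$ and affine in $P$. By the minimax theorem, it has a saddle point $(f,P)$ on $\mathcal F_0\times\mathcal P_\theta$. Then $P$ minimizes $D(Q\|\cdot)$ over $\mathcal P_\theta$, the function $f$ attains $D(Q\|P)$, and

$$\max_{P''\in\mathcal P_\theta}\mathbb E_{P''}e^f=\mathbb E_Pe^f=1.$$

Linear programming duality gives an affine $q^*$ with $q^*\ge e^f$ on $\mathcal X$ and $q^*(\theta)=1$. Since also $e^f\le e^\epsilon\min e^f\le e^\epsilon q^*_{\min}$, we have $f\le f_{q^*}$.

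Every $q\in\mathcal Q_\theta$ has $f_q\in\mathcal F$ and $\mathbb E_Pe^{f_q}\le\mathbb E_Pq=1$. Hence

$$\mathbb E_Qf_q\le G(f_q;Q,P)\le D(Q\|P)=\mathbb E_Qf\le\mathbb E_Qf_{q^*}.$$

So $K(Q;\theta)=D(Q\|P)$ is attained, and $f_q$ attains $D(Q\|P)$ for every maximizer $q$.

For such a $q$, Lemma A.1(a) gives $\mathbb E_Pe^{f_q}=1=\mathbb E_Pq$. Thus $P$, and hence $P'=e^{f_q}P$, gives no mass to capped points. Their $Q$-mass is at most $\mathrm{TV}(Q,P')\le D(Q\|P)/\epsilon$. □

## B Proof of Proposition 2.2

We assign a summary to each dataset and place datasets with equal summaries in one class. There are two versions, one for each term in (2). Put $d=k+1$, $c_0=e^{\bar\epsilon}$ and $\rho=\eta/(C_2d^6)$, where $C_2$ is a sufficiently large constant. All ties are broken by a fixed rule.

**Step 1 (peeling).** Among the records not yet removed, choose the vertices of a simplex of maximal volume within their affine hull, and remove them. If all remaining records coincide, remove one. Repeating this produces layers $T_1,T_2,\dots$, each with at most $d$ records.

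A record $y$ in $T_s$ or a later layer has barycentric coordinates in $[-1,1]$ with respect to $T_s$. Otherwise, exchanging it for a vertex would increase the volume. Hence every affine $u$ satisfies

$$|u(y)|\le d\max_{v\in T_s}|u(v)|.\tag{9}$$

Group $j\ge0$ is the union of the layers with $2^j\le s<2^{j+1}$. It has $n_j\le d2^j$ records, and at most $\log_2(2n)$ groups are nonempty.

**Step 2 (the summaries).** We use the following consequence of the theorem of Vapnik & Chervonenkis (1971). For $\zeta\in(0,1)$, every finite multiset in $\mathbb R^k$ has a sample of size at most $(Cd/\zeta)^3$ that reproduces all half-space frequencies to within $\zeta$.

For each nonempty group, record $n_j$, the ordered simplex $T_{2^j}$, and such a sample. In addition:

- *Version 1* uses $\zeta=\rho$. Divide the free barycentric coordinates relative to $T_{2^j}$ into at most $(3/\rho)^k$ cubes of side $\rho$, called cells. Record the number and the sum of the group's records in each cell.
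- *Version 2* uses $\zeta=\epsilon\rho^3$. Record $\sum y$ and $\sum yy^\top$ over the group.

Every recorded number is an integer of absolute value at most $nR^2$. Counting these integers gives the two bounds on $\log N$. We use the version with the smaller bound.

**Step 3 (the optimizer varies little on deep groups).** Fix $x$ and $\theta$. Let $q$ attain $\Lambda=\ell(x;\theta)$, and write $u=q-1$ and $\kappa=e^\epsilon q_{\min}$. Proposition 2.1 and Lemma A.1 give three facts:

- $|f_q|\le\epsilon$, so $q\ge e^{-\epsilon}$ on $\mathcal X$ and $\kappa\ge1$;
- $\sum_if_q(x_i)^2\le(2+\epsilon)\Lambda$;
- at most $\Lambda/\epsilon$ records of $x$ are capped.

An uncapped record has $|u|\le c_0|f_q|\le c_0\epsilon$. Therefore $\sum_i\min\{|u(x_i)|,c_0\epsilon\}^2\le C\Lambda$.

Let $a_j$ be the maximum of $|u|$ over group $j$ of $x$. By (9), every layer with $s\le2^j$ contains a record with $|u|\ge a_j/d$. The index ranges $2^{j-1}<s\le2^j$ are disjoint, and each contains at least $2^{j-1}$ layers. Hence

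$$\sum_jn_j\min\{a_j,\ dc_0\epsilon\}^2\le Cd^3\Lambda.\tag{10}$$

If $a_j>dc_0\epsilon$, each of the first $2^j$ layers contains a capped record, so $2^j\le\Lambda/\epsilon$. Summing a geometric series gives

$$\sum_{j:\,a_j>dc_0\epsilon}n_j\le2d\Lambda/\epsilon.\tag{11}$$

**Step 4 (lifting the cap).** Put $\tau=2c_0d^2\rho<1$ and $q'=(1-\tau)q+\tau\in\mathcal Q_\theta$. Then

$$e^{f_{q'}}=\min\{(1-\tau)q+\tau,\ (1-\tau)\kappa+\tau e^\epsilon\}\ge\tau+(1-\tau)\min\{q,\ \kappa+\tau\epsilon\}.$$

By concavity of the logarithm, $f_{q'}\ge(1-\tau)g$, where $g=\log\min\{q,\kappa+\tau\epsilon\}\ge f_q$. It suffices to prove that

$$g[x']\ge f_q[x]-Cd^6\rho\Lambda\qquad\text{for all }x'\sim x,\tag{12}$$

because $(1-\tau)(1-Cd^6\rho)\ge1-\eta$ when $C_2$ is large. We compare the two sums group by group. The *loss* on a group is its sum of $f_q$ in $x$ minus its sum of $g$ in $x'$.

The two copies of group $j$ share a sample, so their half-space frequencies differ by at most $2\zeta$. The function $f_q$ is a nondecreasing function of an affine function, and its range has length at most $\epsilon$. Integrating over its level sets and using $g\ge f_q$ gives

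$$\text{loss on group }j\le2\zeta\epsilon n_j.\tag{13}$$

**Step 5 (Version 1).** By (11) and (13), the groups with $a_j>dc_0\epsilon$ lose at most $4d\rho\Lambda$ in total.

In any other group, $q$ varies by at most $\omega_j=2d\rho a_j\le\tau\epsilon$ on each cell. If $q\ge\kappa$ throughout a cell, then $g\ge\log\kappa=f_q$ there, and nothing is lost.

Otherwise $q\le\kappa+\tau\epsilon$ throughout the cell, so $g=\log q$ at its records. Both datasets have the same number of records in the cell and the same average $\bar q$ of $q$. For $x$, Jensen's inequality bounds the average of $f_q$ above by $\log\bar q$. For $x'$, Taylor's formula and $q\ge1/c_0$ bound the average of $g$ below by $\log\bar q-c_0^2\omega_j^2/2$.

By (10), these groups lose at most $C\sum n_j\omega_j^2\le Cd^5\rho^2\Lambda$. This proves (12).

**Step 6 (Version 2).** By (10), the groups with $a_j>\rho\epsilon$ contain at most $Cd^3\Lambda/(\rho\epsilon)^2$ records. By (13), they lose at most $Cd^3\rho\Lambda$.

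In any other group, (9) applied to the shared simplex gives $|u|\le da_j\le\tau\epsilon$ for both datasets. Since $\kappa\ge1$, we have $g=\log(1+u)\ge f_q$ there. The two datasets have equal sums of $u$ and of $u^2$ over the group. Moreover, $|\log(1+u)-u+u^2/2|\le C|u|^3$ because $1+u\ge1/c_0$.

By (10), these groups lose at most $Cd^3\rho\epsilon\sum n_ja_j^2\le Cd^6\rho\Lambda$. This proves (12). □

## C Proof of Proposition 2.3

As a function of $c\in[0,1]$, the sum in (5) is continuous and vanishes at zero. A point with score zero contributes exactly $c$. The sum is therefore strictly increasing and at least one at $c=1$, which gives existence and uniqueness.

Use primes for quantities at a neighboring dataset. It suffices to show that $c'\le e^{2\epsilon/3}c$. Then each expression in the minimum (5) grows by a factor of at most $e^\epsilon$.

Suppose instead that $c<e^{-2\epsilon/3}c'$. Then every $z$ satisfies

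$$\pi(z)\le ce^{-S(z)/3}<e^{-\epsilon/3}c'e^{-S'(z)/3}.\tag{14}$$

Let $U=\{z:16N^2e^{-S'(z)}<c'e^{-S'(z)/3}\}$ and $b=\pi(U)$. On $U$ we have $e^{-S'/3}<1/(4N)$, so (14) gives $b\le1/4$. Also on $U$, we have $\pi'=16N^2e^{-S'}\ge e^{-\epsilon}\pi$, so $\pi'(U)\ge e^{-\epsilon}b$.

The complement of $U$ contains a point with $S'=0$. On that complement, (14) reads $\pi<e^{-\epsilon/3}\pi'$. Therefore

$$1<b+e^{-\epsilon/3}(1-e^{-\epsilon}b)=e^{-\epsilon/3}+b(1-e^{-4\epsilon/3})\le1,$$

where the last step uses $1-y^4\le4(1-y)$. This is a contradiction. □

## D Proof of Theorem 2.4

Take $\eta=\gamma/\{8(C_1+1)\}$. By Proposition 2.2, the constant in (2) can be chosen so that

$$\Delta\ge C_3\,\eta^{-1}\{\log N+k\log(2n)\},\tag{15}$$

with $C_3$ as large as needed here and in Section F. The score in Algorithm 1 satisfies the conditions of Proposition 2.3, and $\tilde X$ is computed from $Z$ alone. The release is therefore $\epsilon$-DP.

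**Step 1 (the probability of each summary).** For $f\in\mathcal F$, we have $S(x,z)\ge\min_{x'\sim z}f[x']-f[x]$. Hence (5) gives, for every distribution $Q$,

$$\mathbb P_Q\{Z=z\}\le16N^2\exp\Big\{-\min_{x'\sim z}f[x']\Big\}\,(\mathbb E_Qe^f)^n.\tag{16}$$

Apply this to the function $f_{q'}$ that Proposition 2.2 provides for $(z,\theta)$. For $P\in\mathcal P_\theta$, we have $\mathbb E_Pe^{f_{q'}}\le1$. Thus

$$\mathbb P_P\{Z=z\}\le16N^2e^{-(1-\eta)\ell(z;\theta)}.\tag{17}$$

**Step 2 (a resample is accepted with probability at least one half).** Fix $z$. Give each $\theta$ the pattern $(\lfloor nf_{z,\theta}(z_i)/\epsilon\rfloor)_{i\le n}$.

Write $f_{z,\theta}=\log\min\{q,\kappa\}$, where $\log q\ge-\epsilon$ on $\mathcal X$ and $0\le\log\kappa\le\epsilon$. The pattern is determined by $\lfloor n\log\kappa/\epsilon\rfloor$ and the signs of $q(z_i)-e^{\epsilon l/n}$ for $i\le n$ and integers $|l|\le n$. These are $m=n(2n+1)$ affine functions of the $k+1$ coefficients of $q$, so they have at most $(2m+1)^{k+1}$ sign vectors. There are thus at most $(2n)^{Ck}$ patterns.

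Choose one $\theta$ for each pattern. Proposition 2.1 allows us to apply (7) with $Q=P_z$. By a union bound, with probability at least $1/2$ a resample $X^*$ satisfies

$$f_{z,\theta}[X^*]\le(1+C_1\eta)\ell(z;\theta)+Ck\log(2n)/\eta$$

for all the chosen $\theta$.

Two functions with the same pattern differ by at most $\epsilon/n$ at each $z_i$. Their sums over $X^*$, and their sums over $z$, therefore differ by at most $\epsilon$. By (15), the same event implies (6).

**Step 3 (the error probability given the summary).** Let $\varphi(x)=\mathbb P\{M(x)\in A\}$. By Proposition 2.1, $f_{z,\theta}$ attains $D(P_z\|P^*)$ for some $P^*\in\mathcal P_\theta$. Step 2, condition (6) and Lemma A.1(b) give

$$\begin{aligned}\mathbb E\{\varphi(\tilde X)\mid Z=z\}&\le2e^{(1+\gamma/2)\ell(z;\theta)+\Delta/2}\;\mathbb E_{P_z}\{\varphi(X^*)e^{-f_{z,\theta}[X^*]}\}\\&\le2p\,e^{(1+\gamma/2)\ell(z;\theta)+\Delta/2}.\end{aligned}$$

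**Step 4 (cancellation).** Put $a=(1-\eta)/(1+\gamma/2)\in[1-\gamma,1)$. The conditional expectation is at most one, and $\min\{1,y\}\le y^a$. Hence

$$\mathbb E\{\varphi(\tilde X)\mid Z=z\}\le2e^{\Delta/2}p^{1-\gamma}e^{(1-\eta)\ell(z;\theta)}.$$

On multiplying by (17), the likelihood terms cancel. Summing over the $N$ values of $z$ gives

$$\mathbb E_P\varphi(\tilde X)\le32N^3e^{\Delta/2}p^{1-\gamma}\le e^\Delta p^{1-\gamma}.$$

If $M$ is $(\epsilon,\delta)$-DP, then $\varphi+\delta/(e^\epsilon-1)$ is $\epsilon$-smooth, and we apply Lemma A.1(b) to it in Step 3. If $p+\delta/(e^\epsilon-1)>1$, the claim is trivial. □

## E Proof of Proposition 2.5

Identify $(a,a^2)$ with $a$, and fix any input $x^0$. A synthetic sample contains at most $n$ distinct values. So some $a$ appears in the output on $x^0$ with probability at most $n/r$. By group privacy, $a$ appears in the output on $(a,\dots,a)$ with probability at most $e^{n\epsilon}n/r\le1/2$.

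Let $M$ output one with probability $\varphi(x)=\frac12\exp(-\epsilon\,\#\{i:x_i=a\})$, and zero otherwise. Both $\varphi$ and $1-\varphi$ are $\epsilon$-smooth, the latter because $2-e^{-\epsilon}\le e^\epsilon$. Thus $M$ is $\epsilon$-DP.

For $\theta=(a,a^2)$, the class $\mathcal P_\theta$ contains only the point mass at $a$. Under it, $M(X)=1$ has probability $e^{-n\epsilon}/2$, while $M(\tilde X)=1$ has probability at least $1/4$. Inequality (1) then gives $1/4\le e^{\Delta-(1-\gamma)n\epsilon}$. □

## F Proof of Theorem 2.6

**(a)** Sum (17) over the $z$ with $\ell(z;\theta)>t$, and use (15).

**(b)** Consider a $z$ for which some $\theta$ has $\ell(z;\theta)\le t$ and $nK(Q;\theta)>t^+$. Let $q$ attain $K(Q;\theta)$. By Proposition 2.2, every $x'\sim z$ satisfies

$$f_q[x']\le\ell(x';\theta)\le t/(1-\eta).$$

Apply (16) to $-\eta f_q\in\mathcal F$, and use Lemma A.1(c):

$$\mathbb P_Q\{Z=z\}\le16N^2\exp\Big\{\frac{\eta t}{1-\eta}-\eta(1-C_1\eta)t^+\Big\}\le16N^2e^{-\eta\Delta/2}.$$

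The last step uses $(1-\eta)(1-C_1\eta)(1+\gamma)\ge1$. By (15), the sum over all such $z$ is at most $1/n$.

For the converse, let $\varphi$ be the rejection probability. Choose $P\in\mathcal P_\theta$ with $nD(Q\|P)\le t$. Then (8), with $v=\log(2n)$, gives

$$\mathbb E_Q\varphi\le\frac1{2n}+e^{v/\eta-\Delta}\le\frac1n.$$

**(c)** Consider a $z$ with $\ell(z;\theta)\le t$ for some $\theta\in\Theta_0$. The set $\mathcal C=\{Q':nK(Q';\theta)\le t^+\}$ is compact and convex. By Proposition 2.2, it contains $P_{x'}$ for every $x'\sim z$.

Let $(f,Q^*)$ be a saddle point of $G(f;Q',Q)$ on $\mathcal F_0\times\mathcal C$. Then $\mathbb E_Qe^f=1$, and every $Q'\in\mathcal C$ satisfies

$$n\,\mathbb E_{Q'}f\ge nD(Q^*\|Q)\ge\Gamma(t^+).$$

So (16) gives $\mathbb P_Q\{Z=z\}\le16N^2e^{-\Gamma(t^+)}$. Summing over $z$ proves the upper bound.

For the lower bound, let $\varphi$ be the rejection probability of the test, and let $Q'$ be feasible in the definition of $\Gamma(t)$. Part (b) gives $\mathbb E_{Q'}(1-\varphi)\ge1/2$. Apply (8) to $1-\varphi$ and the pair $(Q',Q)$, with $v=\log4$:

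$$\mathbb E_Q(1-\varphi)\ge\tfrac14\exp\{-(1+C_1\eta)nD(Q'\|Q)-(\log4)/\eta\}.$$

Optimizing over $Q'$ and using (15) completes the proof. □

## G Proof of Corollary 3.1

Coverage follows from Theorem 2.6(a). Define

$$\Psi(b)=\max_{0\le\lambda\le\epsilon/R}\{\lambda b-\lambda^2\sigma^2/2\}.$$

This function is convex, with $\Psi(0)=0$ and $\Psi(r_*)=L/n$. The assumptions give $r_*=o(R)$ and $\sigma^2\ge p_0R^2/2$.

Let $\theta=\mu+b$ with $|b|\le2r_*$. For large $n$, moving mass $|b|/R$ between the endpoints turns $Q$ into a member of $\mathcal P_\theta$. By (4) and Proposition 2.1,

$$K(Q;\theta)\le\epsilon|b|/R<\epsilon p_0.$$

The capped points of an optimal $q$ therefore have mass less than $p_0$. An affine $q$ is largest at an endpoint, and each endpoint has mass at least $p_0$. So no point is capped.

Write $q(y)=1+\lambda(\theta-y)$. No point is capped exactly when $|\lambda|R\le(e^\epsilon-1)q_{\min}$. Since $1-|\lambda|R\le q_{\min}\le1$, the admissible $\lambda$ form an interval with endpoints $\pm(1+o(1))\epsilon/R$. Uniformly on that interval, Taylor's formula and $b^2=o(\sigma^2)$ give

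$$\mathbb E_Q\log q=\lambda b-(1+o(1))\lambda^2\sigma^2/2.$$

Multiplying the bound on $\lambda$ by a factor $c$ and dividing $\sigma^2$ by $c$ multiplies $\Psi$ by $c$. It follows that $K(Q;\mu+b)=(1+o(1))\Psi(|b|)$.

By convexity of $\Psi$, for large $n$,

$$nK(Q;\mu\pm(1+\xi)r_*)\ge(1+\xi/2)L,\qquad nK(Q;\mu\pm(1-\xi)r_*)\le(1-\xi/2)L.$$

We have $t^+=(1+o(1))L$, and $K(Q;\cdot)$ is convex and vanishes at $\mu$. The first half of Theorem 2.6(b) therefore gives the bound on $I_t$.

Also, $((1-\xi/2)L)^+\le L$ for large $n$. By the second half of Theorem 2.6(b), a competing interval omits each of the two points $\mu\pm(1-\xi)r_*$ with probability at most $1/n$. □
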